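# Sharp Bounds on the Number of Positive Kuhn-Tucker Multipliers in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many objectives are guaranteed a positive Kuhn-Tucker multiplier in a locally Lipschitz problem with $l$ objectives, $n\ge2$ variables and inequality constraints, under the usual closedness assumption on subgradient cones. Regularity is imposed on only $k$ objectives at a time, and proper efficiency only against feasible points that worsen at most $s$ objectives. Under an Abadie condition the number is $\min\{l,k+s+1\}$. For $k=n-1$, the term $s$ improves to $\lfloor 3s/2\rfloor$ for convex data and to $2s$ under a Cottle condition. For $C^1$ data with objective Jacobian of rank $r$, a Guignard condition guarantees nothing if $k\le r-2$, while for $k\ge r-1$ at most $r\max\{0,l-k-s-1\}$ multipliers are forced to vanish. Examples show that all the bounds are attained.

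**Key words:** *multiobjective optimization, regularity conditions, Kuhn-Tucker multipliers, proper efficiency, Helly-type theorems*

**Mathematics Subject Classification:** *90C29, 90C46, 52A35*

## 1 Introduction

Multiplier rules for a problem with $l$ objectives usually come in two forms. A weak rule gives a positive multiplier to at least one objective, and a strong rule gives one to all of them.

There are two standard routes to a strong rule. Maeda [16] assumed only efficiency, but imposed regularity on $l-1$ objectives at a time; Lipschitz versions appear in [11, 15]. Burachik and Rizvi [4], using sets from [17], imposed regularity on one objective at a time, but needed Geoffrion proper efficiency. Zhao [20] carried their theorem to the Lipschitz case, named the two Abadie conditions (GARC) and (EGARC), and compared them with conditions of Cottle and Guignard type. Later work includes second-order versions [13], strong rules at Borwein properly efficient points that use only the tangent cone of the feasible set [5, 8], and the weakest qualifications on the constraints alone [12, 18]. These results concern the weak or the strong rule.

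The comparison in [20] suggests a question that does not seem to have been asked. *At what rate can regularity be exchanged for properness, and how many positive multipliers remain when there is too little of both?*

To answer it, we impose regularity on $k$ objectives at a time, and properness only against points that worsen at most $s$ objectives. The two routes above are $(k,s)=(l-1,0)$ and $(1,l-1)$. For $n\ge2$ variables, and under the closedness assumption of [11, 20], the guaranteed number of positive multipliers is exactly as follows. Entries larger than $l$ are read as $l$.

| Regularity condition | $k\le n-2$ | $k=n-1$ | $k\ge n$ |
|---|---|---|---|
| Abadie | $k+s+1$ | $k+s+1$ | $k+s+1$ |
| Abadie, convex data | $k+s+1$ | $k+\lfloor 3s/2\rfloor+1$ | $l$ |
| Cottle | $k+s+1$ | $k+2s+1$ | $l$ |

The two entries $l$ come from Helly's theorem, a familiar tool for reducing the number of objectives (see [7]). The rates $3/2$ and $2$ rest on a spherical Helly-type theorem of Baker [1] and Katchalski [14].

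Guignard conditions are known to cause difficulties with several objectives [19, 20]. For $C^1$ data we find the exact count for them as well. In particular, at a properly efficient point Maeda's Guignard condition need only be tested on $r-1$ objectives at a time, where $r$ is the rank of the objective gradients, and $r-2$ are not enough.

## 2 Preliminaries

Let $n,l\ge2$, $I=\{1,\dots,l\}$ and $J=\{1,\dots,m\}$. We study the problem

$$\text{(P)}\qquad \min\ f(x)=(f_1(x),\dots,f_l(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,$$

with locally Lipschitz $f_i,g_j:\mathbb R^n\to\mathbb R$. Its feasible set is $S$. We fix $\bar x\in S$ and write $J(\bar x)$ for the set of active constraints. In statements about (P), $k$ and $s$ belong to $\{0,\dots,l-1\}$.

The contingent cone $T(C,x)$ consists of all $d$ such that $x+t_\nu d_\nu\in C$ for some $t_\nu\downarrow0$ and $d_\nu\to d$. It is closed. The Clarke derivative $h^\circ(\bar x,\cdot)$ is sublinear and is the support function of the compact convex set $\partial_ch(\bar x)$, see [6]. For such sequences,

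$$\limsup_{\nu\to\infty}\frac{h(\bar x+t_\nu d_\nu)-h(\bar x)}{t_\nu}\le h^\circ(\bar x,d).\tag{2.1}$$

We write $f^\circ(\bar x,d)=(f_i^\circ(\bar x,d))_{i\in I}$.

**Definition 2.1.** Let $S_s$ be the set of $x\in S$ such that $f_i(x)>f_i(\bar x)$ for at most $s$ indices $i$, and let
$$\Theta_s=T\big(f(S_s)+\mathbb R^l_+,\,f(\bar x)\big).$$
We call $\bar x$ *$s$-properly efficient* if it is efficient and $\Theta_s\cap(-\mathbb R^l_+)=\{0\}$.

**Remark 2.2.** For $s=0$ this is efficiency, and for $s=l-1$ it is Borwein proper efficiency [3]. A sufficient condition is Geoffrion's trade-off bound [10] restricted to $S_s$: for some $\kappa>0$,

$$\max_i\big(f_i(\bar x)-f_i(x)\big)\le\kappa\max_i\big(f_i(x)-f_i(\bar x)\big)_+\quad\text{for all }x\in S_s.\tag{2.2}$$

Indeed, $\{z\mid\max_i(-z_i)\le\kappa\max_i(z_i)_+\}$ is a closed cone that is stable under addition of $\mathbb R^l_+$ and meets $-\mathbb R^l_+$ only at $0$. All our extremal examples satisfy (2.2), so the bounds are sharp for either notion.

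The linearizing cone is
$$L=\{d\mid f_i^\circ(\bar x,d)\le0\ (i\in I),\ g_j^\circ(\bar x,d)\le0\ (j\in J(\bar x))\}.$$
We also put
$$I_0=\{i\in I\mid f_i^\circ(\bar x,d)=0\text{ for all }d\in L\},\qquad D_i=\sum_{h\ne i}\mathbb R_+\partial_cf_h(\bar x)+\sum_{j\in J(\bar x)}\mathbb R_+\partial_cg_j(\bar x).$$
A *multiplier* is a pair of nonnegative vectors $(\lambda,u)$ with
$$0\in\sum_{i\in I}\lambda_i\partial_cf_i(\bar x)+\sum_{j\in J(\bar x)}u_j\partial_cg_j(\bar x).$$
The next lemma is the usual alternative argument (compare [11]).

**Lemma 2.3.** (i) *There is $\bar d\in L$ with $f_i^\circ(\bar x,\bar d)<0$ for all $i\notin I_0$.*

(ii) *Every multiplier has $\lambda_i=0$ for all $i\notin I_0$.*

(iii) *If the cones $D_i$ are closed, some multiplier has $\lambda_i>0$ for all $i\in I_0$.*

*Proof.* For each $i\notin I_0$ choose $d^i\in L$ with $f_i^\circ(\bar x,d^i)<0$. Their sum satisfies (i). Pairing the multiplier relation with $\bar d$ gives (ii).

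Let $i\in I_0$. If $-\partial_cf_i(\bar x)$ and $D_i$ were disjoint, strict separation would give $d\in L$ with $f_i^\circ(\bar x,d)<0$. Hence some multiplier has $\lambda_i=1$. Since the subdifferentials are convex, a sum of multipliers is a multiplier, and (iii) follows. □

The cones $D_i$ are closed whenever the subdifferentials are polytopes, in particular for $C^1$ data. In general, closedness cannot be omitted [20, Example 4.6]. We therefore estimate $|I_0|$, which requires no closedness.

The following result is due to Baker [1] for cones without lines; see Katchalski [14] for the extension to more general cones. We include a proof of the form needed here. It uses the nerve theorem [2, Theorem 10.6]: if finitely many subcomplexes of a simplicial complex have all their nonempty intersections contractible, then their union is homotopy equivalent to their nerve.

**Lemma 2.4.** *Let $q\ge k\ge1$, and let $P_1,\dots,P_q$ be polyhedral cones in $\mathbb R^k$, at most $k-1$ of which contain a line. If every $k$ of them share a nonzero vector, then at least $(q+k-1)/2$ of them share a nonzero vector.*

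*Proof.* Write $P_A=\bigcap_{i\in A}P_i$ for nonempty $A$. If a polyhedral cone $P$ is not a subspace, then $P\setminus\{0\}$ is star-shaped about any $v\in P$ with $-v\notin P$. Hence $P$ meets the unit sphere in a contractible set. We first prove:

$(*)$ *If $A$ is a minimal nonempty set for which $V=P_A$ is a subspace, then $\operatorname{codim}V\ge|A|-1$. In case of equality, the cones $P_i$, $i\in A$, cover $\mathbb R^k$.*

This is clear for $|A|=1$. For $|A|\ge2$, intersect these cones with the unit sphere of $V^\perp$, and triangulate the sphere so that the intersections are subcomplexes. By minimality and the nerve theorem, their union is homotopy equivalent to a sphere of dimension $|A|-2$. A subcomplex of an $e$-sphere has no reduced homology above degree $e$, and has some in degree $e$ only if it is the whole sphere. Since each $P_i$, $i\in A$, contains $V$, this proves $(*)$.

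We now use induction on $q$, for all $k$ at once. The case $q=k$ is trivial, so let $q>k$.

*Case 1: some $P_A$ is a nonzero subspace $V$.* Take $A$ minimal and put $a=|A|$, so that $a\le k-1$. Let $k'=k-a$ if $\operatorname{codim}V\ge a$, and $k'=k-a+1$ otherwise. By $(*)$, $1\le\dim V\le k'\le q-a$.

We claim that $P_B\cap V\ne\{0\}$ whenever $B\cap A=\emptyset$ and $|B|=k'$. For $k'=k-a$ this is the hypothesis. For $k'=k-a+1$, some $P_i$ with $i\in B$ contains no line, so the nonzero cone $P_B$ has a polytope $Y$ as a base. The polytopes $Y\cap P_i$, $i\in A$, cover $Y$ by $(*)$, which settles the claim for $a=1$. For $a\ge2$, every $a-1$ of these polytopes meet, because $|B|+a-1=k$. If all $a$ did not meet, the nerve theorem would make $Y$ homotopy equivalent to a sphere. This proves the claim.

At most $k-1-a\le k'-1$ of the cones $P_i\cap V$, $i\notin A$, contain a line. Embed $V$ in $\mathbb R^{k'}$ and apply the induction hypothesis to them. We obtain a nonzero vector in at least
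$$a+\frac{q-a+k'-1}{2}\ge\frac{q+k-1}{2}$$
of the original cones.

*Case 2: no $P_A$ is a nonzero subspace.* We use an argument of Dehn-Sommerville type. Let $\mathcal N$ be the family of nonempty sets $W$ with $P_W=\{0\}$. We may assume $\mathcal N\ne\emptyset$. Its members have at least $k+1$ elements.

If $W\in\mathcal N$, then $(*)$, applied to a minimal member of $\mathcal N$ inside $W$, shows that the cones $P_i$, $i\in W$, cover $\mathbb R^k$. Inclusion-exclusion for the Euler characteristic of the unit sphere gives
$$1+(-1)^{k-1}=\sum_{\emptyset\ne A\subseteq W,\ A\notin\mathcal N}(-1)^{|A|-1}=1+\sum_{A\subseteq W,\ A\in\mathcal N}(-1)^{|A|}.$$
Thus the last sum equals $(-1)^{k-1}$ for $W\in\mathcal N$, and it is empty for $W\notin\mathcal N$. Multiply it by $(1-z)^{|W|}z^{q-|W|}$ and add over all $W\subseteq\{1,\dots,q\}$. For $\Phi(z)=\sum_{A\in\mathcal N}(z-1)^{|A|}$ this yields
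$$\Phi(z)=(-1)^{k-1}z^q\,\Phi(1/z).\tag{2.3}$$

Let $\mu<q$ be the largest size of a set outside $\mathcal N$. Then $z^q-\Phi(z)=\sum_{A\notin\mathcal N}(z-1)^{|A|}$ has degree $\mu$. So $\Phi\ne0$, and by (2.3) every exponent occurring in $\Phi$, apart from $0$ and $q$, lies in $[q-\mu,\mu]$. On the other hand, $\Phi$ has a zero of order at least $k+1$ at $z=1$, so it has at least $k+2$ terms by Descartes' rule of signs. Hence $2\mu-q+1\ge k$. □

From now on, a *convex cone* is a set closed under addition and under multiplication by positive scalars. It need not contain the origin, and this is the source of the rate $3/2$.

**Lemma 2.5.** *Let $p\ge k\ge1$ and $s\ge0$. Let $C_1,\dots,C_p$ be convex cones in $\mathbb R^k$ such that every $k$ of them have a common point, while each point of $\mathbb R^k$ lies outside at least $s+1$ of them. Then $p\ge k+\lfloor3s/2\rfloor+1$. If none of them contains the origin, then $p\ge k+2s+1$.*

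*Proof.* At least $s+1$ cones omit the origin. Keep all such cones, together with $k-1$ of the others, or all the others if there are fewer. The number $q$ of kept cones satisfies $q=p$ or $q\ge k+s$.

Every $k$ kept cones include one that omits the origin, so they share a nonzero vector. Choose one such vector for each $k$-set of kept indices. Let $P_i$ be the polyhedral cone generated by the vectors chosen for the $k$-sets containing $i$. Then $P_i\setminus\{0\}\subseteq C_i$, and $P_i$ contains no line if $0\notin C_i$. By Lemma 2.4,
$$p\ge s+1+\Big\lceil\frac{q+k-1}{2}\Big\rceil.$$
If $q=p$, as happens when no cone contains the origin, this gives $p\ge k+2s+1$. If $q\ge k+s$, it gives $p\ge s+1+k+\lfloor s/2\rfloor$. □

## 3 Regularity Conditions

In this section we grade the regularity conditions and describe two of them by convex cones. For $A\subseteq I$ put
$$M^A=\{x\in S\mid f_i(x)\le f_i(\bar x),\ i\in A\},\qquad M^i=M^{\{i\}}.$$
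We call $A$ *regular* if $L\subseteq T(M^A,\bar x)$. Subsets of regular sets are regular.

**Definition 3.1.** The Abadie, Guignard and Cottle regularity conditions of order $k$ require the following for every $A\subseteq I$ with $|A|=k$.

- $(\mathrm{ARC}_k)$: $L\subseteq T(M^A,\bar x)$.
- $(\mathrm{GRC}_k)$: $L\subseteq\operatorname{clconv}T(M^A,\bar x)$.
- $(\mathrm{CRC}_k)$: some $v$ satisfies $f_i^\circ(\bar x,v)<0$ for $i\in A$ and $g_j^\circ(\bar x,v)<0$ for $j\in J(\bar x)$.

Each condition implies the same condition of every lower order. The conditions (EGARC), (GARC) and (GCRC) of [20] are $(\mathrm{ARC}_1)$, $(\mathrm{ARC}_{l-1})$ and $(\mathrm{CRC}_{l-1})$. Maeda's generalized Guignard condition is $(\mathrm{GRC}_{l-1})$. As in [16, 20],
$$(\mathrm{CRC}_k)\Longrightarrow(\mathrm{ARC}_k)\Longrightarrow(\mathrm{GRC}_k).$$
For the first implication, let $v$ solve the Cottle system for $A$, and let $d\in L$ and $\varepsilon>0$. Then $d+\varepsilon v$ also solves the system. By (2.1), $\bar x+t(d+\varepsilon v)\in M^A$ for small $t>0$. Letting $\varepsilon\downarrow0$ gives $d\in T(M^A,\bar x)$.

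**Theorem 3.2.** *Let $k\ge1$, and assume one of the following:*

(a) *$(\mathrm{ARC}_k)$ holds and the sets $M^i$ are convex, as they are for convex data;*

(b) *$(\mathrm{CRC}_k)$ holds.*

*Then there are convex cones $C_i$, $i\in I$, in the quotient space $\mathbb R^n/(L-L)$ such that every $k$ of them have a common point, and every nonempty $A$ with $\bigcap_{i\in A}C_i\ne\emptyset$ is regular. In case* (b), *$0\notin C_i$ for $i\in I_0$.*

*Proof.* Let $R_i=\{v\mid\bar x+tv\in M^i\text{ for all small }t>0\}$. Define
$$E_i=\begin{cases}\{v\mid v+L\subseteq R_i\}&\text{in case (a)},\\ \{v\mid f_i^\circ(\bar x,v)<0,\ g_j^\circ(\bar x,v)<0\ (j\in J(\bar x))\}&\text{in case (b)}.\end{cases}$$
In both cases $E_i$ is a convex cone with $E_i+L\subseteq E_i\subseteq R_i$. Let $C_i$ be its image in the quotient space.

Let $|A|=k$. In case (b), the cones $E_i$, $i\in A$, meet by assumption. In case (a), the convex cone $R_A=\bigcap_{i\in A}R_i$ has closure $T(M^A,\bar x)\supseteq L$. Any $v$ in the relative interior of $R_A$ therefore satisfies $v+L\subseteq R_A$, so these cones again meet.

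Next, let $A$ be nonempty and let the class of $v$ lie in $\bigcap_{i\in A}C_i$. Then $v+a_i-b_i\in E_i$ for some $a_i,b_i\in L$. Hence $w=v+\sum_{i\in A}a_i$ belongs to every $E_i$, $i\in A$. For $d\in L$ and $\varepsilon>0$ we get
$$d+\varepsilon w\in\bigcap_{i\in A}R_i\subseteq T(M^A,\bar x).$$
Letting $\varepsilon\downarrow0$ shows that $A$ is regular.

Finally, suppose that $0\in C_i$ in case (b). Then $a-b\in E_i$ for some $a,b\in L$. Thus $a\in E_i\cap L$, so $f_i^\circ(\bar x,a)<0$ and $i\notin I_0$. □

## 4 Positive Kuhn-Tucker Multipliers

We now prove the lower bounds on $|I_0|$ and then show that they are attained. By Lemma 2.3, they count positive multipliers when the cones $D_i$ are closed. The first lemma refines the limiting argument of [4, 20] by recording which objectives can become worse.

**Lemma 4.1.** *Let $d\in T(M^A,\bar x)$. If $f_i^\circ(\bar x,d)\ge0$ for at most $s$ indices $i\notin A$, then $f^\circ(\bar x,d)\in\Theta_s$.*

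*Proof.* Take $x_\nu=\bar x+t_\nu d_\nu\in M^A$ with $t_\nu\downarrow0$ and $d_\nu\to d$. For large $\nu$ we have $f_i(x_\nu)\le f_i(\bar x)$ if $i\in A$, and by (2.1) also if $f_i^\circ(\bar x,d)<0$. So $x_\nu\in S_s$. Put
$$y_i^\nu=\max\Big\{f_i^\circ(\bar x,d),\ \frac{f_i(x_\nu)-f_i(\bar x)}{t_\nu}\Big\}.$$
Then $f(\bar x)+t_\nu y^\nu\in f(S_s)+\mathbb R^l_+$, and $y^\nu\to f^\circ(\bar x,d)$ by (2.1). □

**Theorem 4.2.** *If $\bar x$ is $s$-properly efficient and $(\mathrm{ARC}_k)$ holds, then $|I_0|\ge\min\{l,k+s+1\}$.*

*Proof.* Suppose $I_0\ne I$, and take $\bar d$ from Lemma 2.3. The vector $f^\circ(\bar x,\bar d)$ is a nonzero element of $-\mathbb R^l_+$, so it is not in $\Theta_s$. Its zero coordinates are exactly those in $I_0$. Lemma 4.1 therefore gives
$$|I_0\setminus A|\ge s+1\quad\text{for every regular }A.\tag{4.1}$$
Choose $A\subseteq I_0$ with $|A|=\min\{k,|I_0|\}$. This set is regular, so (4.1) forces $|A|=k$ and $|I_0|\ge k+s+1$. □

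**Theorem 4.3.** *Let $\bar x$ be $s$-properly efficient, let $k\ge n-1$, and assume* (a) *or* (b) *of Theorem 3.2. If $k\ge n$, then $I_0=I$. If $k=n-1$, then*
$$|I_0|\ge\begin{cases}\min\{l,\ k+\lfloor3s/2\rfloor+1\}&\text{in case (a)},\\ \min\{l,\ k+2s+1\}&\text{in case (b)}.\end{cases}$$

*Proof.* Suppose $I_0\ne I$. Then (4.1) holds and $|I_0|>k$. Also $L\ne\{0\}$, so we may regard the cones $C_i$, $i\in I_0$, of Theorem 3.2 as cones in $\mathbb R^{n-1}$. Every $k$ of them meet.

For each $z\in\mathbb R^{n-1}$, the set $\{i\in I_0\mid z\in C_i\}$ is regular. This follows from Theorem 3.2, or from $(\mathrm{ARC}_k)$ if the set is empty. By (4.1), $z$ lies outside at least $s+1$ of these cones. For $k\ge n$ this contradicts Helly's theorem. For $k=n-1$, Lemma 2.5 gives both bounds. □

**Theorem 4.4.** *Let all $f_i$ and $g_j$ be $C^1$, and let $F=\nabla f(\bar x)$ have rank $r$. Assume that $\bar x$ is $s$-properly efficient and that $(\mathrm{GRC}_k)$ holds with $k\ge r-1$. Then*
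$$|I\setminus I_0|\le r\delta,\qquad\text{where }\delta=\max\{0,\,l-k-s-1\}.$$

*Proof.* Suppose $I_0\ne I$. Let $K=\{d\mid\langle\nabla g_j(\bar x),d\rangle\le0,\ j\in J(\bar x)\}$, so that $T(S,\bar x)\subseteq K$. The cone $F(K)$ is polyhedral in the $r$-dimensional space $Y=F(\mathbb R^n)$. Hence $F(L)=F(K)\cap(-\mathbb R^l_+)$ is a nonzero pointed polyhedral cone. Let $y$ generate one of its extreme rays, and put $Z=\{i\mid y_i=0\}$. We claim that
$$|Z|\ge k+s+1.\tag{4.2}$$

Describe $F(L)$ in $Y$ by homogeneous linear inequalities for $F(K)$, written in the form $\le0$, together with the inequalities $z_i\le0$. Some $r-1$ of them are active at $y$ and linearly independent on $Y$. Let $\psi$ be the sum of their left-hand sides, and let $B\subseteq Z$ index those of the second kind. Since $|B|\le k$, we can choose $A$ with $B\subseteq A\subseteq Z$ and $|A|=\min\{k,|Z|\}$.

Put $H=\operatorname{cl}F(T(M^A,\bar x))$. Every $z\in H$ lies in $F(K)$ and has $z_i\le0$ for $i\in A$. Thus $\psi(z)\le0$ on $H$, with equality only if $z\in\mathbb Ry$. Moreover, $y\in\operatorname{clconv}H$ by $(\mathrm{GRC}_k)$.

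Suppose $y\notin H$. Then $\psi$ is negative on the compact set $\{z\in H\mid\|z\|=1,\ \langle y,z\rangle\ge0\}$. For large $\gamma>0$, the inequality $\langle y,z\rangle+\gamma\psi(z)\le0$ therefore holds on $H$, and so on $\operatorname{clconv}H$. It fails at $z=y$, a contradiction.

Hence $y=\lim Fd_\nu$ with $d_\nu\in T(M^A,\bar x)$. For large $\nu$ we have $(Fd_\nu)_i<0$ for all $i\notin Z$. If (4.2) failed, then $|Z\setminus A|\le s$, and Lemma 4.1 would give $Fd_\nu\in\Theta_s$. Then $y\in\Theta_s$, contrary to $s$-proper efficiency. This proves (4.2).

Each generator of an extreme ray of $F(L)$ thus has at most $\delta$ nonzero coordinates. By Carathéodory's theorem, $F\bar d$ is a sum of at most $r$ such vectors. Its nonzero coordinates are those in $I\setminus I_0$. □

For $k=1$ we obtain the following improvements of [20, Theorem 4.2] and of its smooth predecessor in [4].

**Corollary 4.5.** *Assume that the cones $D_i$ are closed.*

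(i) *Under* (EGARC), *an efficient point has a multiplier with at least two positive $\lambda_i$.*

(ii) *Under* (EGARC), *an $(l-2)$-properly efficient point has a multiplier with all $\lambda_i$ positive.*

(iii) *For $C^1$ data with $\operatorname{rank}\nabla f(\bar x)\le2$, statement* (ii) *remains true when* (EGARC) *is weakened to $L\subseteq\bigcap_{i\in I}\operatorname{clconv}T(M^i,\bar x)$.*

In all the examples below, $\bar x=0$, $f(0)=0$, and the subdifferentials at $0$ are polytopes, so the cones $D_i$ are closed. The first example is reached by neither of the two standard routes.

**Example 4.6.** On $S=\mathbb R^2$, let $f(x)=(x_1^6+x_2^3,\ x_1^6-x_2^3,\ |x_2|-x_1^2)$. Then $L=\{d\mid d_2=0\}$ and
$$M^1=\{x_2\le-x_1^2\},\qquad M^2=\{x_2\ge x_1^2\},\qquad M^3=\{|x_2|\le x_1^2\}.$$
So $(\mathrm{ARC}_1)$ holds. All objectives are nonnegative on $S_1=\{|x_2|=x_1^2\}$, and Theorem 4.2 with $k=s=1$ gives $I_0=I$. However, $M^{\{1,2\}}=\{0\}$, so Maeda's condition fails. Also $f(t,0)/t^2\to(0,0,-1)$, so the origin is not properly efficient in the sense of Borwein or Geoffrion.

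**Remark 4.7.** Every entry smaller than $l$ in the table of Section 1 is attained. Example 4.8 treats the first column, Example 4.9 the rates $3/2$ and $2$, and Example 4.10 with $r=1$ the first row. Examples 4.10 and 4.11 show that the bound and the rank threshold in Theorem 4.4 are sharp. Adding variables on which the data do not depend preserves all the properties involved, so each example is given in its least dimension.

Let $\Pi_e\cong\mathbb R^e$ be the space of real polynomials of degree less than $e$.

**Example 4.8.** Let $p=k+s+1<l$ and $S=\mathbb R\times\Pi_{k+1}$, so that $n=k+2$. Write $c(w)$ for the coefficient of degree $k$ of $w$. Consider the convex functions
$$f_i(t,w)=t^2+|w(i)|-\frac{c(w)}{k+2}\quad(i\le p),\qquad f_i(t,w)=-t\quad(i>p).$$

For any set $B$ of $k+1$ integers, Lagrange's formula gives $|c(w)|\le\sum_{i\in B}|w(i)|$. If $|w(i)|\le c(w)/(k+2)$ for all $i\in B$, it follows that $c(w)=0$ and then $w=0$. So a nonzero $w$ violates at least $p-k=s+1$ of these inequalities for $i\le p$.

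Hence $S_s=\{0\}$, $L=\mathbb R_+\times\{0\}$ and $|I_0|=p$. For $|A|=k$, the direction $(1,w_A)$ with $w_A(z)=\prod_{i\in A}(z-i)$ solves the Cottle system. Thus $(\mathrm{CRC}_k)$ and $(\mathrm{ARC}_k)$ hold.

**Example 4.9.** Let $k\ge1$ and $S=\mathbb R\times\Pi_k$, so that $n=k+1$. Take either

- (a) $b=s+1$ and $p=k+\lfloor3s/2\rfloor+1$, or
- (b) $b=p=k+2s+1$,

and suppose $p<l$. Consider the convex functions
$$f_i(t,w)=\begin{cases}t^2-(-1)^iw(i),&1\le i\le b,\\ |w(i)|,&b<i\le p,\\ -t,&p<i\le l.\end{cases}$$
The alternating signs come from the standard construction for Gale's lemma on hemispheres [9].

Let $w\ne0$ satisfy exactly $v$ of the inequalities $(-1)^iw(i)\ge0$, $i\le b$, and exactly $j$ of the equations $w(i)=0$, $b<i\le p$. Since $w$ has at most $k-1$ zeros, we have $j\le k-1$. For the same reason, adding a small interpolating polynomial makes the $v$ inequalities strict, preserves the $j$ equations and keeps $w$ nonzero.

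Among the $b-1$ pairs $\{i,i+1\}\subseteq\{1,\dots,b\}$, at least $b-1-2(b-v)$ consist of two of these $v$ indices. Each such pair gives a zero in $(i,i+1)$. Counting zeros, we find $2v-b-1+j\le k-1$, that is,
$$2(v+j)\le b+k+j.$$
In case (a) this gives $v+j\le k+\lfloor s/2\rfloor$. In case (b), where $j=0$, it gives $v\le k+s$. In both cases $w$ violates at least $s+1$ of the $p$ conditions. A point $(t,0)$ with $t\ne0$ worsens the first $b\ge s+1$ objectives. Hence $S_s=\{0\}$, $L=\mathbb R_+\times\{0\}$ and $|I_0|=p$.

For $|A|=k$, choose $w_A\in\Pi_k$ with $w_A(i)=(-1)^i$ for $i\in A$, $i\le b$, and $w_A(i)=0$ for the other $i\in A$. Then $(t,t^2w_A)\in M^A$ for $t>0$, so $(\mathrm{ARC}_k)$ holds. In case (b), $(1,w_A)$ solves the Cottle system, so $(\mathrm{CRC}_k)$ holds.

**Example 4.10.** Let $\delta=l-k-s-1\ge1$ and $1\le r\le k+1$. Choose disjoint nonempty sets $B_1,\dots,B_r\subseteq I$, each of size at most $\delta$, whose union has $\min\{l,r\delta\}$ elements. Let $A_1,A_2,\dots$ list every $k$-subset of $I$ infinitely often. Choose $C^\infty$ functions $\varphi_i\ge0$ on $\mathbb R$ with zero sets $\{0\}\cup\{1/\nu\mid i\in A_\nu\}$. On $\mathbb R^r$ put
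$$f_i(x)=\sum_{a:\,i\notin B_a}\varphi_i(x_a)-\sum_{a:\,i\in B_a}x_a,$$
with constraints $-x_a\le0$ and $x_ax_b\le0$ for $a<b$. Then $S$ is the union of the nonnegative coordinate axes.

For $t>0$, at most $k$ of the numbers $\varphi_i(t)$ vanish. Thus $te_a$ worsens at least $l-\delta-k=s+1$ objectives, and $S_s=\{0\}$. Since $\varphi_i'(0)=0$, the Jacobian has rank $r$, $L=\mathbb R^r_+$, and $|I\setminus I_0|=\min\{l,r\delta\}$.

Finally, $e_a/\nu\in M^{A_\nu}$, so $e_a\in T(M^A,0)$ for every $a$ and every $k$-set $A$. Hence $(\mathrm{GRC}_k)$ holds. For $r=1$, even $(\mathrm{ARC}_k)$ holds, and $|I_0|=k+s+1$.

**Example 4.11.** Let $k+2\le r\le l$. On $\mathbb R^r$ put
$$f_i(x)=x_{\min\{i,r\}},\qquad g(x)=4(x_1+\dots+x_r)^2-\|x\|^2.$$
The closed cone $S$ meets $L=-\mathbb R^r_+$ only at $0$. By homogeneity and compactness, (2.2) holds on all of $S$, so the origin is Geoffrion properly efficient.

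If $|A|=k$, two coordinates $x_a,x_b$ do not occur among the $f_i$, $i\in A$. For $d\in L$ and large $t$, both points $d\pm t(e_a-e_b)$ lie in the closed cone $M^A$. Hence $(\mathrm{GRC}_k)$ holds, although $I_0=\emptyset$. In particular, Corollary 4.5 (iii) fails for every rank $r\ge3$.

**Remark 4.12.** Theorem 4.4 does not extend to Lipschitz objectives, as a variant of [20, Example 4.8] shows. Let $f_1=\dots=f_l=2|x_2|-x_1$ and $g=x_1^2-4x_2^2$. The origin minimizes every objective on $S$. Each $M^A$ contains the two rays $x_1=2|x_2|$, whose convex hull is $L$. So $(\mathrm{GRC}_k)$ holds for every $k$, but $I_0=\emptyset$.

## 5 Concluding Remarks

Under the Abadie condition and the closedness assumption, each additional order of regularity or of properness secures one more positive multiplier. Convexity and the Cottle condition improve this guarantee only when $k\ge n-1$. For $C^1$ data, replacing contingent cones by their closed convex hulls multiplies the bound on vanishing multipliers by $r$ if $k\ge r-1$, and leaves no guarantee otherwise. The extremal problem for the rate $3/2$ is nonsmooth, and we have not determined the exact count for data that are both convex and differentiable.
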